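# How much sample size can an intersection test save? Bounds for closed testing of one-sided null-hypotheses under arbitrary correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A better intersection test helps a confirmatory trial only if it leads to rejection of individual hypotheses. We bound this benefit in the Gaussian limit model with arbitrary correlation. Every closed test with convex acceptance regions, including the closed signed Wald test, is matched by a closed weighted minimum p-value test that uses five times the sample size. One choice of weights works for all treatment effects and all sets of hypotheses at which the original power is at least 80%. The factor does not depend on the number $J$ of hypotheses, the correlation or the level $\alpha\le0.05$. It is optimal among weightings that respect the symmetries of the problem. A factor of 36 suffices for every monotone procedure. If the weights must give a sequentially rejective procedure, no constant suffices, and the worst-case factor has exact order $\sqrt{\log J}$.

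## 1 Introduction

A confirmatory clinical trial is usually sized to support several efficacy claims under family-wise error control. The closure principle (Marcus et al., 1976) reduces this task to choosing a level $\alpha$ test for each intersection of the null-hypotheses. The standard choice is a weighted minimum p-value test whose local levels increase as hypotheses are removed. This gives the sequentially rejective procedures, which are consonant and need at most $J$ steps for $J$ hypotheses (Hommel et al., 2007; Bretz et al., 2009, 2011; Goeman and Solari, 2010).

Pipper, Nordland and Holst (2025) depart from this standard in two ways. They replace the minimum p-value by a signed Wald statistic, and they give up the sequential shortcut. For two estimators with correlation $\rho$ they obtain a Bahadur efficiency of up to $2/(1+\rho)$, which is unbounded. That calculation concerns the intersection hypothesis. It leaves open how much either departure can save for the individual claims.

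Earlier optimality results address other questions. Lehmann et al. (2005) establish maximin properties of stepwise procedures among monotone procedures. Meinshausen et al. (2011) compare the permutation minimum p-value test with the best common threshold. Romano et al. (2011) and Goeman et al. (2021) study consonance and admissibility. Rosset et al. (2022), Karmakar et al. (2025) and Li and Dong (2026) construct procedures for specified power or regret criteria. To our knowledge, no sample size comparison that holds for all effects and all correlation matrices is available beyond the elementary factor of order $\log J$ given by the Bonferroni inequality.

We show that the two departures have different consequences. Changing the form of the intersection tests saves at most an absolute constant relative to weighted minimum p-value tests. The constant is 5 for convex acceptance regions and 36 for arbitrary monotone procedures (Theorem 1), and 5 is optimal under symmetry (Theorem 2). Giving up sequential rejection can save an unbounded factor, whose worst-case order is exactly $\sqrt{\log J}$ (Theorem 3). This order is already attained by weighted Bonferroni tests of independent statistics.

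Section 2 introduces the model and a device for comparing sample sizes. Section 3 treats the special case of equal weights, Section 4 the general case, and Section 5 sequentially rejective procedures. Section 6 discusses the scope of the results.

## 2 Setup and notation

### 2.1 Model and procedures

Stacking the influence functions of $J$ asymptotically linear estimators gives joint asymptotic normality (Pipper et al., 2012). We work in the resulting limit model for the standardized estimates,
$$
X=\mu+Z,\qquad Z\sim\mathcal N(0,R),
$$
where $R$ is a known positive definite correlation matrix. Multiplying the sample size by $\kappa$ replaces $\mu$ by $\sqrt\kappa\,\mu$. With $I=\{1,\dots,J\}$, the hypotheses are $H_j=\{\mu:\mu_j\le0\}$ and $H_S=\bigcap_{j\in S}H_j$ for $S\subseteq I$.

Write $\bar\Phi=1-\Phi$ and $z_a=\Phi^{-1}(1-a)$. Throughout, $0<\alpha\le0.05$ and $z=z_\alpha$. Vector inequalities are coordinatewise, and $W$ is an independent copy of $Z$.

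A *procedure* $D$ consists of Borel sets $D_j\subseteq\mathbb R^J$, with $H_j$ rejected when $X\in D_j$. Its family-wise error rate must be at most $\alpha$ for every $\mu$. It is *monotone* if $x\in D_j$ and $x'\ge x$ imply $x'\in D_j$. The Hochberg and Hommel procedures are examples, whenever they are valid.

A *closed test* has acceptance regions $A_S$ with $P_\mu(X\in A_S)\ge1-\alpha$ for all $\mu\in H_S$. It rejects $H_j$ when $X\notin\bigcup_{S\ni j}A_S$. We call it *convex* if every $A_S$ is closed and convex. This covers the signed Wald test, its weighted version, sum tests and Fisher's combination test.

A *closed weighted minimum p-value test* has $A_S=\{x:x_k\le c_k(S)\text{ for all }k\in S\}$, with finite critical values satisfying
$$
P\{Z_k>c_k(S)\text{ for some }k\in S\}\le\alpha. \tag{1}
$$
Its weights are proportional to $\bar\Phi(c_k(S))$. It is *sequentially rejective* if
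$$
c_k(S')\le c_k(S)\qquad\text{for }k\in S'\subseteq S. \tag{2}
$$
The *ordinary step-down procedure* uses the common critical value $c(S)$ that gives equality in (1).

The power to reject all hypotheses in a nonempty set $B$ is $\pi_D(\mu,B)=P_\mu(X\in\bigcap_{j\in B}D_j)$.

**Definition.** A procedure $E$ *matches $D$ with factor $\kappa$* if
$$
\pi_E(\sqrt\kappa\,\mu,B)\ge\pi_D(\mu,B)\qquad\text{for all }\mu\text{ and }B\text{ with }\pi_D(\mu,B)\ge0.8 .
$$

### 2.2 Gaussian preliminaries

Let $\|x\|^2=x^\top R^{-1}x$, with unit ball $\mathbb B$. Note that $|x_k|\le\|x\|$. The Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975) states that, for Borel $A$ and $t\ge0$,
$$
P(Z\in A)\ge\Phi(a)\quad\Longrightarrow\quad P(Z\in A+t\mathbb B)\ge\Phi(a+t). \tag{3}
$$
Applied to a sublevel set of the maximum, it gives
$$
P\Big\{\max_{k\in S}Z_k\le c(S)-t\Big\}\le\Phi(z-t),\qquad t\ge0. \tag{4}
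$$
By the Neyman–Pearson lemma, if $0<P(Z\in A)<1$, then
$$
y\mapsto\Phi^{-1}\{P(y+\sigma Z\in A)\}\quad\text{is }\sigma^{-1}\text{-Lipschitz for }\|\cdot\|. \tag{5}
$$
Since the normal hazard rate increases, $\bar\Phi(\lambda z)/\bar\Phi(z)$ decreases in $z>0$ for $\lambda>1$. Evaluation at $\alpha=0.05$ therefore gives
$$
\bar\Phi(\sqrt{5/2}\,z)\le0.094\,\alpha,\qquad\bar\Phi(1.04\,z)\le0.94\,\alpha. \tag{6}
$$

**Lemma 1.** *For every monotone procedure there are Borel sets $A_S$ with*
$$
A_S+H_S\subseteq A_S,\qquad P(Z\notin A_S)\le\alpha,\qquad A_S\cap D_j=\emptyset\quad(j\in S), \tag{7}
$$
*and $D_j\subseteq\{x_j\ge z\}$. A convex closed test is monotone, its own acceptance regions satisfy (7), and*
$$
P(\lambda Z\notin A_S)\le\bar\Phi(z/\lambda),\qquad0<\lambda\le1. \tag{8}
$$

*Proof.* As in Lehmann et al. (2005), we send the coordinates outside $S$ to infinity. For $j\in S$ put
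$$
D_j^S=\{x:x+n\mathbf 1_{I\setminus S}\in D_j\text{ for some }n\in\mathbb N\},
$$
and let $A_S$ be the complement of $\bigcup_{j\in S}D_j^S$. The first and third parts of (7) follow from monotonicity. The second follows from error control at $\mu=n\mathbf 1_{I\setminus S}$ as $n\to\infty$. The set $A_{\{j\}}$ is determined by a lower half-line in $x_j$ of probability at least $1-\alpha$, so $D_j\subseteq\{x_j\ge z\}$.

A closed convex $A_S$ is an intersection of half-spaces $\{a^\top x\le t\}$ with $a^\top Ra=1$. Validity forces $t\ge z+a^\top\mu$ for all $\mu$ in the cone $H_S$. Hence $t\ge z$, and $a^\top\mu\le0$ on $H_S$. This gives (7), monotonicity and $z\mathbb B\subseteq A_S$. By convexity, $\lambda^{-1}A_S\supseteq A_S+(\lambda^{-1}-1)z\mathbb B$, and (3) yields (8). ∎

Fogarty (2026) proves a related comparison for general reductions of the covariance.

### 2.3 Comparing two sample sizes

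Given $\kappa>1$, put $C=\sqrt\kappa$ and $\sigma^2=1-1/\kappa$. For a monotone $D$ and $j\in S$ define
$$
g_j^S(y)=P(y+\sigma Z\in D_j^S),\qquad g_j=g_j^I .
$$
If $x$ is observed in the larger trial, then $g_j(x/C)$ is the conditional probability that $D$ rejects $H_j$ on a fraction $1/\kappa$ of the data. Such subsample frequencies are familiar from stability selection (Meinshausen and Bühlmann, 2010).

The function $g_j^S$ depends only on $y_S$. It is continuous and nondecreasing in $y_S$, and nonincreasing in $S$. Lemma 1 also gives
$$
g_j^S(y)\ge0.6\ \Rightarrow\ y_j\ge z+\sigma\Phi^{-1}(0.6),\qquad A_T\cap D_j^S=\emptyset\quad(j\in T\subseteq S). \tag{9}
$$

**Lemma 2.** *(a) Let $(\ell,r)$ be $(2,\Phi^{-1}(0.6))$ or $(1,-0.68)$, and let $F$ be $\ell^{-1}$-Lipschitz. If $\mathbb E\,\Phi(F(Z))\ge0.8$, then $P\{F(Z)>r\}\ge\mathbb E\,\Phi(F(Z))$.*

*(b) Let $\kappa\ge5$. If $E$ rejects $H_j$ at $x$ whenever $g_j(x/C)>0.6$, then $E$ matches $D$ with factor $\kappa$.*

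*Proof.* (a) Let $p=P\{F(Z)>r\}$. We may assume $p<1$ and write $\max(p,0.8)=\Phi(q)$. By (3), $P\{F(Z)\le u\}\ge\Phi(\ell(u-r)-q)$ for $u\ge r$. Hence
$$
1-\mathbb E\,\Phi(F(Z))=\int P\{F(Z)\le u\}\,d\Phi(u)\ge\int_r^\infty\Phi(\ell(u-r)-q)\,d\Phi(u).
$$
By log-concavity of $\Phi$, the last integral divided by $\Phi(-q)$ is nondecreasing in $q$. At $q=\Phi^{-1}(0.8)$ the integral exceeds $0.2$:

- For the first pair, splitting at the normal deciles gives the lower bound $0.1(0.2+0.38+0.63+0.88)$.
- For the second pair, the range $u\ge0$ contributes at least $\Phi(-0.17)/2>0.21$.

Thus $\mathbb E\,\Phi(F(Z))<\max(p,0.8)$, which proves (a).

(b) Fix $\mu$ and $B$ with $\pi_D(\mu,B)\ge0.8$, and set
$$
F(w)=\Phi^{-1}\Big\{P\Big(\mu+w/C+\sigma W\in\bigcap_{j\in B}D_j\Big)\Big\}.
$$
By (5), $F$ is Lipschitz with constant $(\kappa-1)^{-1/2}\le1/2$. Also $\mathbb E\,\Phi(F(Z))=\pi_D(\mu,B)$. When $\Phi(F(Z))>0.6$, the procedure $E$ rejects all of $B$ at $C\mu+Z$. Apply (a). ∎

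## 3 Relative efficiency with equal weights

We first make two comparisons with the ordinary step-down procedure. Both hold for every $J$ and $R$.

### 3.1 Comparison with the signed Wald test

**Proposition 1.** *The ordinary step-down procedure matches the closed unweighted signed Wald test with factor 36.*

*Proof.* The square root of the signed Wald statistic for $H_T$ is the Mahalanobis distance from $x_T$ to the negative orthant. It is at least $\max_{k\in T}x_k$, so its critical value is at least $c(T)$. If $j\in T$ and $x_k\le R_{kj}x_j$ for all $k\in T$, the distance is at most $|x_j|$.

Take $\kappa=36$. If the step-down procedure retains $H_j$ at $x$, then $x_S\le c(S)\mathbf 1$ for some $S\ni j$. By Lemma 2(b), it suffices to show that $g_j^S(b\mathbf 1)\le0.6$ for $b=c(S)/6$. By (9) we may assume $b\ge\max(z,1.89)$.

Let $T=\{k\in S:Z_k\le-2.75b\}$ and $x'=b\mathbf 1+\sigma Z$. When $|Z_j|\le0.7b$, we have $|x'_j|\le1.7b$ and $x'_k\le-1.7b$ on $T$. The distance for $T\cup\{j\}$ is then at most $1.7b$. That intersection is therefore accepted if, in addition,
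$$
P\Big(\max_{k\in T}W_k>1.7b\,\Big|\,Z\Big)>\alpha. \tag{10}
$$

The vectors $U=(3W-4Z)/5$ and $V=(4W+3Z)/5$ are independent copies of $Z$. Let $k$ maximize $U_k$ over $S$. By (4), the event $\{U_k>4b,\ |V_k|\le0.7b\}$ fails with probability at most $\bar\Phi(b)+2\bar\Phi(0.7b)\le0.03+0.19$. On this event, $Z_k=(3V_k-4U_k)/5\le-2.78b$ and $W_k=(3U_k+4V_k)/5\ge1.84b$.

By Markov's inequality, (10) fails with probability at most $0.22/0.95<0.24$. Hence $g_j^S(b\mathbf 1)\le0.19+0.24<0.6$. ∎

No constant works in the opposite direction. For independent statistics and $\mu=(t,0,\dots,0)$, the step-down procedure needs $t^2$ of order $\log J$. The global signed Wald statistic $\sum_k(X_k)_+^2$ has null standard deviation of order $\sqrt J$, so it needs $t^2$ of at least that order.

### 3.2 Power to reject all hypotheses

**Proposition 2.** *Let $E$ be the ordinary step-down procedure and $D$ any monotone procedure. If $\pi_D(\mu,I)\ge0.8$, then $\pi_E(\sqrt2\,\mu,I)\ge\pi_D(\mu,I)$. The sample size factor 2 cannot be lowered.*

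*Proof.* Let $\Phi(F(w))=P\{\mu+(w+W)/\sqrt2\ge z\mathbf 1\}$. Then $F$ is 1-Lipschitz, and $\mathbb E\,\Phi(F(Z))\ge\pi_D(\mu,I)$ by Lemma 1. If $E$ retains a hypothesis at $\sqrt2\mu+w$, then $\sqrt2\mu_S+w_S\le c(S)\mathbf 1$ for some nonempty $S$. By (4),
$$
\Phi(F(w))\le P\Big\{\max_{k\in S}(-W_k)\le c(S)-\sqrt2z\Big\}\le\Phi(z-\sqrt2z)\le\Phi(-0.68).
$$
Lemma 2(a) gives the inequality.

For sharpness, take independent statistics and $\mu=(1+\eta)M\mathbf 1$, where $M=\sqrt{2\log J}$ and $\eta>0$. Hochberg's (1988) procedure rejects everything when $X\ge z\mathbf 1$, which has probability tending to one. Given $\kappa<2$, choose $\eta$ so that $a=\sqrt\kappa(1+\eta)<\sqrt2$. Under the mean $aM\mathbf 1$, the set $S=\{k:X_k\le aM/2\}$ has $J^{1-a^2/4+o_P(1)}$ elements. Thus $c(S)/M\to(1-a^2/4)^{1/2}>a/2$, and $H_S$ is accepted with probability tending to one. ∎

## 4 Relative efficiency in the general case

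An arbitrary procedure may favor some hypotheses, so the matching test needs weights.

**Theorem 1.** *For every $J$, $R$ and $\alpha\le0.05$:*

1. *Every convex closed test is matched with factor 5 by a closed weighted minimum p-value test.*
2. *Every monotone procedure is matched with factor 36 by such a test.*

*If $R$ and the procedure are invariant under a group $\Gamma$ of permutations of $I$, the critical values can be chosen invariant, that is, $c_{\gamma k}(\gamma S)=c_k(S)$ for $\gamma\in\Gamma$.*

In particular, for equicorrelated statistics and a symmetric procedure, the ordinary step-down procedure achieves these factors.

### 4.1 From power to simultaneous critical values

The main step shows that good power for each hypothesis separately forces a bound on the maximum of the noise. We rotate two independent Gaussian vectors, a device going back at least to Fernique (1970). Here one rotated vector selects an intersection hypothesis, and the other serves as null data for it.

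**Lemma 3.** *Suppose that $g_j^S(b)\ge0.6$ for all $j\in S$, and put $M(w)=\max_{j\in S}w_j/b_j$.*

*(a) If $D$ is a convex closed test and $\sigma^2=4/5$, then $P\{M(Z)>\sqrt5\}\le0.94\alpha$.*

*(b) If $D$ is monotone and $35/36\le\sigma^2\le1$, then $P\{M(Z)>6\}\le0.94\alpha$ and $P\{M(Z)>7\}\le\alpha/10$.*

*Proof.* By (9), $b_j\ge z$ on $S$. Let $j^*$ attain the maximum in $M(W)$. This index is independent of $Z$. We set $A_\emptyset=\mathbb R^J$.

(a) The vectors $U=(W-Z)/\sqrt2$ and $V=(W+Z)/\sqrt2$ are independent copies of $Z$. Since $2/\sigma=\sqrt5$, the set
$$
T=\{k\in S:W_k-Z_k\ge\sqrt5\,b_k\}=\{k\in S:\sigma U_k/\sqrt2\ge b_k\}
$$
is independent of $V$. From $Z=(V-U)/\sqrt2$ we get
$$
b_k+\sigma Z_k\le\sigma V_k/\sqrt2\qquad(k\in T). \tag{11}
$$

Consider the event
$$
G=\{M(W)>\sqrt5,\ Z_{j^*}\le0,\ b+\sigma Z\in D^S_{j^*}\}.
$$
Conditioning on $W$ gives $P(G)\ge(0.5+0.6-1)P\{M(W)>\sqrt5\}$.

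On $G$ we have $j^*\in T$, so $b+\sigma Z\notin A_T$ by (9). By (7) and (11), also $\sigma V/\sqrt2\notin A_T$. Conditioning on $T$ and using (8) and (6) gives $P(G)\le\bar\Phi(\sqrt{5/2}\,z)\le0.094\alpha$. The two bounds on $P(G)$ prove (a).

(b) Let $m$ be the median of $M(Z)$. As $M$ is $z^{-1}$-Lipschitz, (3) gives $P\{M(Z)>m+t\}\le\bar\Phi(tz)$. By (6), it suffices to prove $m<4.96$. Suppose otherwise.

Take the independent vectors $U=(\sqrt3W-Z)/2$ and $V=(W+\sqrt3Z)/2$, and set
$$
T=\{k\in S:U_k\ge(\sqrt3m-1)b_k/2\},
$$
$$
G=\{M(W)\ge m,\ Z_{j^*}\le z,\ b+\sigma Z\in D^S_{j^*}\}.
$$
Then $P(G)\ge(0.6-\alpha)/2>2\alpha$, and $j^*\in T$ on $G$.

Outside an event of probability at most $\alpha$ we have $M(-V)\le m+1$. Since $Z=(\sqrt3V-U)/2$, every $k\in T$ then satisfies
$$
\begin{aligned}
\frac{V_k-b_k-\sigma Z_k}{b_k}&\ge-\Big(1-\frac{\sqrt3\sigma}2\Big)(m+1)+\frac{\sigma(\sqrt3m-1)}4-1\\
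&\ge0.2808\,m-1.3926>0 .
\end{aligned}
$$
If $G$ also occurs, (7) and (9) imply $V\notin A_T$. This has probability at most $\alpha$, because $T$ is independent of $V$. Hence $P(G)\le2\alpha$, a contradiction. ∎

### 4.2 Construction of the weights

*Proof of Theorem 1.* Take $\kappa=5$ in case 1 and $\kappa=36$ in case 2. Define $L_0$ by $\bar\Phi(L_0)=0.06\alpha/J$. For each nonempty $S$, consider the continuous map of $[0,L_0]^S$ into itself whose $j$th coordinate is
$$
b_j+0.6-g_j^S(b),\quad\text{truncated to }[0,L_0].
$$
By Brouwer's theorem it has a fixed point $b^S$. By (9), no coordinate of $b^S$ is zero. Consequently
$$
g_j^S(b^S)\le0.6\quad(j\in S),\qquad\text{with equality if }b_j^S<L_0. \tag{12}
$$
Set $c_j(S)=Cb_j^S$.

To verify (1), let $S_0=\{j\in S:b_j^S<L_0\}$. For $j\in S_0$ we have $g_j^{S_0}(b^S)\ge g_j^S(b^S)=0.6$. By Lemma 3, an exceedance in $S_0$ has probability at most $0.94\alpha$. The remaining coordinates contribute at most $0.06\alpha$.

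If the resulting closed test retains $H_j$ at $x$, then $x_S/C\le b^S$ for some $S\ni j$. By (12), $g_j(x/C)\le g_j^S(b^S)\le0.6$. Lemma 2(b) shows that the test matches $D$.

Under invariance, the map preserves the compact convex set of vectors in $[0,L_0]^S$ that are fixed by the stabilizer of $S$. Choose $b^S$ in that set for one $S$ in each $\Gamma$-orbit, and transport it to the rest of the orbit. ∎

### 4.3 Optimality of the factor five

**Theorem 2.** *For every $\kappa<5$ there is a sequence of problems, each with a permutation group, an invariant $R$, an invariant convex closed test $D$, a mean $\mu$ and an index $j$, such that*
$$
\pi_D(\mu,\{j\})\to1,\qquad\sup_E\pi_E(\sqrt\kappa\,\mu,\{j\})\to0 .
$$
*The supremum is over closed weighted minimum p-value tests with invariant critical values.*

*Proof.* Put $\beta=\sqrt{\kappa/15}$ and $\tau=(1+\beta^2)^{-1/2}$. The condition $\kappa<5$ is equivalent to $3\beta/2<\tau$. Choose $\eta>0$ with
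$$
\beta(3/2+\eta)+2\eta<\tau-\eta. \tag{13}
$$

*The model.* Equip $\mathbb R^d$ with $\langle x,y\rangle=d^{-1}\sum_ix_iy_i$ and the corresponding norm $|\cdot|$, and let $d\to\infty$. Let $v^0$ be the vector of quantiles $\Phi^{-1}((i-\frac12)/d)$, rescaled so that $|v^0|=1$. Index the hypotheses by the $J=d!$ rearrangements $v$ of $v^0$, and let $\Gamma$ permute the $d$ coordinates. With independent standard normal $\xi_i$ and $\varepsilon_v$, set
$$
Z_v=\sqrt{(1-J^{-2})d}\,\langle\xi,v\rangle+J^{-1}\varepsilon_v,\qquad\mu_v=\sqrt{d/15}\,\big(\tfrac52+\eta-\langle v^0,v\rangle\big).
$$
The correlation matrix is invariant and positive definite, and $Z_v/\sqrt d=\langle\xi,v\rangle+o_P(1)$ uniformly in $v$. The target index is $j=v^0$.

*The convex test.* We use maximin linear tests in the spirit of Abelson and Tukey (1963). Let $u_S$ be the point of least norm in the convex hull of $S$. Write $u_S=\sum_{v\in S}\lambda_vv$, using the probability vector $\lambda$ of least Euclidean norm. Reject $H_S$ when $\sum_v\lambda_vX_v>z$. The statistic has variance at most one, so this defines an invariant convex closed test.

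If $v^0\in S$, then $\langle u_S,v^0\rangle\ge|u_S|^2$, that is, $|u_S-v^0/2|\le1/2$. Let $h=\xi-v^0/\sqrt{15}$. Then $\langle h,v^0\rangle\to-1/\sqrt{15}$ and $|h|\to4/\sqrt{15}$ in probability. Uniformly over $S\ni v^0$,
$$
\frac1{\sqrt d}\sum_v\lambda_vX_v\ge\frac{5/2+\eta}{\sqrt{15}}+\frac{\langle h,v^0\rangle-|h|}2+o_P(1)=\frac\eta{\sqrt{15}}+o_P(1).
$$
Thus the power of $D$ tends to one.

*The minimum p-value tests.* Under the mean $\sqrt\kappa\mu$,
$$
X_v/\sqrt d=\beta(\tfrac52+\eta)-\langle y,v\rangle+o_P(1),\qquad y=\beta v^0-\xi .
$$
The empirical law of $(v_i^0,y_i)$ converges in probability, weakly and with second moments, to that of a centered normal pair $(V_0,Y_0)$. This pair satisfies $V_0=\beta\tau^2Y_0+\tau G_0$, with $G_0$ standard normal and independent of $Y_0$.

Partition $\mathbb R$ into finitely many intervals so that a function $f$, constant on each interval, has $\mathbb E\{Y_0-f(Y_0)\}^2<\eta^2$. Group the coordinates by the interval containing $y_i$. Let $S$ consist of all rearrangements of $v^0$ within these groups. With $f$ applied coordinatewise, $\langle f(y),v\rangle$ is constant on $S$. Since $\langle y,v^0\rangle\to\beta$,
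$$
\max_{v\in S}X_v/\sqrt d\le\beta(3/2+\eta)+2\eta+o_P(1). \tag{14}
$$

The set $S$ is an orbit of a subgroup of $\Gamma$. Invariant critical values are therefore constant on $S$, and hence at least $c(S)$.

To bound $c(S)$, let $\xi'$ be an independent copy of $\xi$. Within each group, maximizing $\langle\xi',v\rangle$ amounts to maximizing the expected product over couplings of two empirical laws. These converge, with second moments, to $\mathcal N(0,1)$ and to the law of $V_0$ given that $Y_0$ lies in the interval. The maximal expected product is continuous under this convergence, and the coupling $(G_0,V_0)$ shows that its limit is at least $\tau$. Thus $\max_{v\in S}\langle\xi',v\rangle\ge\tau-o_P(1)$.

It follows that $c(S)>(\tau-\eta)\sqrt d$ with probability tending to one. By (13) and (14), with probability tending to one every invariant test accepts $H_S$ and so retains $H_{v^0}$. ∎

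## 5 Relative efficiency of sequentially rejective procedures

The weights in Theorem 1 need not satisfy (2). We now determine the cost of imposing it. Put $L=z_{\alpha/(2J)}$, so that $L\le\sqrt{2\log(2J/\alpha)}$.

**Theorem 3.**

1. *For every $J$ and $R$, every monotone procedure is matched by a sequentially rejective procedure with factor $\max(36,7L/z)$.*
2. *There is $\epsilon_\alpha>0$ such that, for all sufficiently large $J$, some closed weighted Bonferroni test of $J$ independent statistics is not matched by any sequentially rejective procedure with a factor $\kappa\le\epsilon_\alpha\sqrt{\log J}$.*

*For fixed $\alpha$, the worst-case factor therefore has exact order $\sqrt{\log J}$.*

### 5.1 A procedure with two critical values

*Proof of part 1.* Let $\kappa=\max(36,7L/z)$ and $t=L/C$. Define
$$
\Lambda(S)=\{j\in S:g_j^S(t\mathbf 1)\ge0.6\},\qquad c_j(S)=\begin{cases}\min(7t,L),&j\in\Lambda(S),\\L,&j\in S\setminus\Lambda(S).\end{cases}
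$$
For $S'\subseteq S$ we have $\Lambda(S)\cap S'\subseteq\Lambda(S')$, which gives (2). Lemma 3(b), applied to $\Lambda(S)$ with $b=t\mathbf 1$, bounds the left side of (1) by $\alpha/10+J\bar\Phi(L)<\alpha$.

Suppose that $g_j(x/C)>0.6$ and that some $H_S$ with $j\in S$ is accepted at $x$. Then $x_S/C\le t\mathbf 1$, so $j\in\Lambda(S)$. Hence $x_j/C\le7L/\kappa\le z$, which contradicts (9). Lemma 2(b) completes the proof. ∎

### 5.2 A matching lower bound

*Proof of part 2.* Let $N=\lceil\exp\sqrt{\log J}\rceil$ and choose a prime $m\in[J^{1/4},2J^{1/4}]$. For large $J$ we have $N\le m$ and $m^2N\le J$. Label $m^2N$ of the hypotheses by pairs $(p,a)$, where $p$ is a point of the plane $\mathbb F_m^2$ and $a\in\{1,\dots,N\}$.

For $j=(p,a)$, let $\ell_j$ be the line through $p$ with slope $a$, and put
$$
Q_j=\{p\}\times\{1,\dots,N\},\qquad B_j=\{(p',a'):p'\in\ell_j\setminus\{p\},\ a'\ne a\}.
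$$
We call $Q_j$ the family of $j$. Let $G_j$ be the set of labelled indices outside $Q_j\cup B_j$. Two distinct points lie on only one line, so $k\in B_j$ and $j\in B_k$ cannot both hold. Thus indices $j,k$ from different families satisfy $k\in G_j$ or $j\in G_k$.

*The closed Bonferroni test.* Call a labelled $j\in S$ leading in $S$ if $G_j\cap S=\emptyset$. By the last observation, all leading indices belong to one family $Q(S)$. Put $Q(S)=\emptyset$ if there are none. Define
$$
c_k(S)=\begin{cases}z_{\alpha/(2|S\cap Q(S)|)},&k\in S\cap Q(S),\\L,&\text{otherwise.}\end{cases}
$$
The local levels sum to at most $\alpha$, and all critical values are at most $L$.

Put $s=z_{\alpha/2}+2$ and $t=2z_{\alpha/(2N)}$. For each labelled $j$, define the mean $\mu^j$ to be $s$ at $j$, $t$ on $Q_j\setminus\{j\}$, $2L$ on $G_j$ and zero elsewhere. Under $\mu^j$, the inequalities
$$
X_j>z_{\alpha/2},\qquad X_k>t/2\quad(k\in Q_j\setminus\{j\}),\qquad X_k>L\quad(k\in G_j)
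$$
hold together with probability at least $1-\bar\Phi(2)-\alpha>0.9$.

On this event every $H_S$ with $j\in S$ is rejected. This is clear if $S$ meets $G_j$. Otherwise $Q(S)=Q_j$. If $S$ contains another member of $Q_j$, that member exceeds its critical value, and if not, $j$ does. So the power for $H_j$ exceeds $0.9$.

*Sequentially rejective competitors.* Let $e_k(S)$ be critical values satisfying (1) and (2). By independence, $\sum_{k\in S}\bar\Phi(e_k(S))\le-\log(1-\alpha)<1$. Since $\bar\Phi(u)\ge e^{-u^2-2}$ for $u\ge0$,
$$
\#\{k\in S:e_k(S)\le u\}\le e^{u^2+2}. \tag{15}
$$
Let $\epsilon_\alpha=1/(64+s^2)$ and $C^2=\kappa\le\epsilon_\alpha\sqrt{\log J}$. We have $t^2\le8\log(2N/\alpha)=(8+o(1))\sqrt{\log J}$. For large $J$, therefore,
$$
e^{C^2s^2+2}<N/2,\qquad e^{(C+1)^2t^2+2}<m/2. \tag{16}
$$

For a line $\ell$ with slope $a\in\{1,\dots,N\}$, let $S_\ell=\{(p,a'):p\in\ell,\ a'\ne a\}$. We claim that some labelled $j$ satisfies both
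$$
e_j(Q_j)>Cs\qquad\text{and}\qquad e_k(S_{\ell_j})>(C+1)t\quad\text{for all }k\in Q_j\setminus\{j\}. \tag{17}
$$
By (15) and (16), the first condition fails for fewer than half the members of each family. For the second, partition the labelled indices according to $\ell_j$. Each class has $m$ members, and their sets $Q_j\setminus\{j\}$ are disjoint subsets of the same $S_\ell$. Again by (15) and (16), the second condition fails for fewer than half of each class. This proves the claim.

Fix such a $j$, and let $S=Q_j\cup B_j=S_{\ell_j}\cup\{j\}$. This set contains both $Q_j$ and $S_{\ell_j}$, so by (2) the bounds in (17) also hold for the critical values of $H_S$. Under $C\mu^j$ the means on $B_j$ vanish. The probability of rejecting $H_S$ is therefore at most
$$
\alpha+N\bar\Phi(t)+\tfrac12<0.6,
$$
where the three terms come from $B_j$, $Q_j\setminus\{j\}$ and $j$. The competitor's power for $H_j$ is thus below $0.6$, against more than $0.9$ for the closed Bonferroni test. ∎

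## 6 Discussion

An unbounded efficiency gain for an intersection hypothesis does not translate into an unbounded gain for the individual claims. Among monotone procedures, weighted minimum p-value tests suffice up to a constant factor in sample size. Unbounded savings over sequentially rejective procedures do exist, and they can be obtained by letting the weights violate (2).

Monotonicity cannot be dropped. Take $J=2^n+n$ independent statistics, and let the signs of the last $n$ select one of the first $2^n$ hypotheses for a single level $\alpha$ test. This controls the family-wise error rate. For each $j\le2^n$, the power exceeds $0.9$ when $\mu_j=z+2$, the other means in the first block vanish, and the last $n$ means are large with the right signs. Lemma 3(b) with $\sigma=1$ shows that a matching monotone procedure needs $6\sqrt\kappa(z+2)\ge c(\{1,\dots,2^n\})$. Hence $\kappa$ must be at least of order $\log J$.

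The bounds are worst-case statements in the Gaussian limit model, and their strength is their uniformity in $J$ and $R$. For few hypotheses the elementary Bonferroni factor $\{(z_{\alpha/J}+0.84)/(z+0.84)\}^2$ is smaller. At $\alpha=0.025$ it stays below 5 until $J$ reaches several hundred thousand.

Three questions remain open. The weights in Theorem 1 depend on $R$ and come from a fixed point, and we give no efficient algorithm for them. We do not claim that 36 is optimal. Finally, Theorem 2 concerns invariant weights, and we do not know the best constant when the weights may break the symmetry of the problem.
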